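# On the Worst-Case Effect of Collinearity on Variable Selection From Pure Noise

Claude

*Autonomous unpublished manuscript*

When the best $k$ of $q$ orthogonal variables are fitted to normal noise of known variance, the scaled regression sum of squares is the sum of the $k$ largest of $q$ independent chi-squared values. This half-normal reference gives both a significance level and the generalized degrees of freedom (GDF) of the selected model. I ask how wrong the level can be when the variables are not orthogonal, and answer the question for $q>k\ge2$ up to factors that depend only on $k$. For a nominal level $\alpha\le 1/2$ and $A=\log(1/\alpha)$, the largest true level over all designs is of order $\alpha\,[\max\{1,\min(A,(\log q)/A)\}]^{(k-1)/2}$. The same analysis shows that under pure noise the GDF of any design exceed the orthogonal value by at most a constant times $k\log k$, however many variables are searched. Ye conjectured that there is never an excess. I show that the conjecture fails for every $k\geq 2$ and that the excess can be of order $k$.

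KEY WORDS: Best subset selection; Collinearity; Degrees of freedom; Half-normal plot; Mutual information; Spurious correlation.

## 1. INTRODUCTION

A regression model found by searching fits better than one specified in advance, even when the response is pure noise. For orthogonal variables this effect is known exactly. The selected effects are the largest of $q$ independent half-normal values, which is the basis of the half-normal plot (Daniel 1959).

Ye (1998) connected this plot to his generalized degrees of freedom (GDF). He showed that under pure noise the GDF of selecting $k$ orthogonal variables are a sum of expected chi-squared order statistics, and he conjectured that no other design costs more. The conjecture concerns a mean. But a half-normal reference is used to decide whether a finding is real, and that decision depends on a tail. This suggests a different question. If a selected model is significant at level $\alpha$ by the half-normal reference, how large can the true level be when the variables are collinear?

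For $k=1$, the inequality of Šidák (1967) shows that the reference is conservative. It does not apply for $k\ge2$, because two nearly collinear variables can jointly fit a direction that neither fits alone. Fan, Shao, and Zhou (2018) studied the best fit to noise under the name of maximum spurious correlation. They found its limiting distribution for uncorrelated covariates, and used a bootstrap in the correlated case, where the distribution depends on the covariance matrix. Tibshirani (2015) computed degrees of freedom for subset selection in orthogonal designs. The published bounds for arbitrary designs that I know of add up contributions from the individual models (see, e.g., Birgé and Massart 2007; Tibshirani and Rosset 2019). At a fixed level, this method leaves open a distortion of order $(\log q)^{k-1}$.

The purpose of this article is to find the worst distortion, for every $q>k$ and every $\alpha\le1/2$, up to factors that depend only on $k$. No eigenvalue or incoherence condition is placed on the design. The distortion is at most of order $\{\log(1/\alpha)\}^{(k-1)/2}$, whatever $q$ is, and this order is attained when $q$ is large.

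Section 2 reviews the orthogonal case and describes a design that does worse. Section 3 shows that no design does substantially worse than that one. Section 4 treats the GDF and settles Ye's conjecture, and Section 5 discusses informal searches. Proofs are in the Appendix.

The errors are assumed throughout to be independent and normal with known variance, which I set to 1. The letter $C$ denotes an absolute constant that may change from line to line. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_k$ and $\asymp_k$ hide constants that depend only on $k$.

## 2. THE SELECTED SUM OF SQUARES

Let $X$ have arbitrary columns $x_1,\dots,x_q\in\mathbf R^n$, let $q>k\ge2$, and let the response be $Z\sim \mathrm N(0,I_n)$. Write $P_S$ for the projection on the span of the columns in $S$. The regression sum of squares of the best subset is

$$V=\max_{|S|=k}\|P_SZ\|^2. \tag{1}$$

The GDF of this procedure are $D_X(k)=EV$ (Ye 1998, thm. 3). For an orthogonal design they equal

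$$D_0(k)=\sum_{i=1}^k\chi^2_{(i)}, \tag{2}$$

where $\chi^2_{(i)}$ is the expected $i$th largest of $q$ independent $\chi^2_1$ variables. I write $\Pr_X$ for probability under the design $X$ and $\Pr_0$ for probability under an orthogonal design. The typical size of a selected squared effect is

$$c=2\log q-\log\log q. \tag{3}$$

Note that $1<\log q\le c\le2\log q$. For every design, Bonferroni's inequality gives

$$\Pr\nolimits_X(V>t)\le\binom qk\Pr(\chi^2_k>t). \tag{4}$$

*Proposition 1.* For $1\le s\le c$,

$$\Pr\nolimits_0(V>kc+s)\asymp_k s^{k-1}e^{-s/2}. \tag{5}$$

For $t\ge(k+1)c$, the orthogonal design attains (4) up to a factor that depends only on $k$.

At $t=kc+s$ with $1\le s\le c$, the right side of (4) is of order $c^{k-1}e^{-s/2}$. Counting models cannot improve on this, because $\binom qk$ mutually orthogonal subspaces attain (4) up to a constant whenever it is below 1. A better bound must use the fact that the models share their variables.

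The next example shows how collinearity can help a search.

*Example 1.* Let $a_1,\dots,a_k$ be the vertices of a regular simplex centered at the origin of $\mathbf R^{k-1}$. Form $k$ groups of $N=\lfloor q/k\rfloor$ variables,

$$x_{ij}=a_i+\epsilon e_{ij},$$

where the $e_{ij}$ are orthonormal and orthogonal to the simplex. Take any remaining variables orthogonal to these and to one another. Select one variable from each group. Because $\sum a_i=0$, the selected span converges as $\epsilon\to0$ to $\mathbf R^{k-1}\oplus\operatorname{span}(\sum_ie_{ij_i})$. In the limit, therefore,

$$V\ge\chi^2_{k-1}+(M_1+\dots+M_k)^2/k. \tag{6}$$

Here each $M_i$ is the maximum of $N$ standard normal variables, and the $k+1$ random variables on the right are independent. The $k$ extreme effects occupy only one fitted dimension, so the other $k-1$ dimensions absorb additional noise.

## 3. THE TRUE LEVEL OF THE HALF-NORMAL REFERENCE

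### 3.1 The Worst Design

Define

$$f(s)=\{\sqrt s\,\min(s,\sqrt c)\}^{k-1}. \tag{7}$$

*Theorem 1.* Let $q>k\ge2$.

a. For every $n$, every design $X$, and every $s\ge0$,

$$\Pr\nolimits_X(V>kc+s)\le k^{Ck}f(1+s)\,e^{-s/2}. \tag{8}$$

b. For $1\le s\le c$, the design of Example 1 with $\epsilon$ small enough satisfies $\Pr_X(V>kc+s)\gtrsim_kf(s)e^{-s/2}$.

Let $t_\alpha$ be the half-normal critical value, defined by $\Pr_0(V>t_\alpha)=\alpha$.

*Theorem 2.* Let $q>k\ge2$, $0<\alpha\le1/2$, and $A=\log(1/\alpha)$. Then

$$\sup_{n,X}\Pr\nolimits_X(V>t_\alpha)\asymp_k\alpha\left[\max\left\{1,\min\left(A,\frac{\log q}{A}\right)\right\}\right]^{(k-1)/2}. \tag{9}$$

The same holds if the supremum is restricted to nonsingular $q\times q$ designs.

For fixed $k$, the true level thus tends to 0 with $\alpha$, uniformly in $q$ and $X$. It is not bounded by any fixed multiple of $\alpha$. The order of the distortion grows as the level becomes more stringent, and reaches $(\log q)^{(k-1)/4}$ at $A=\sqrt{\log q}$. It then declines, and is bounded again for $\alpha\le1/q$.

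### 3.2 An Outline of the Argument

The difficulty in (8) is cancellation. The terms of a fitted linear combination can be far larger than their sum. The proof constructs a random subspace of dimension at most $k^2$ that carries little information about $Z$. After the variables are adjusted for this subspace, little cancellation remains, and each selected variable has a squared marginal effect within order $s$ of $c$.

This explains the two factors in (7). In $k-1$ directions the fitted vector can move by about $\sqrt s$. In $k-1$ directions, possibly different ones, the response is confined to intervals of length about $s/\sqrt c$.

The subspace comes from Lemma 3 of the Appendix, which compares the conditional variances of weakly dependent vectors with the second moment of their sum. Conditioning on side information to weaken dependence is the "wringing" idea of Dueck (1981) and Ahlswede (1982). Eldan (2020) and El Alaoui and Montanari (2022) used normal side information for this purpose. The use of conditionally independent copies follows Zhang and Yeung (1998).

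## 4. GENERALIZED DEGREES OF FREEDOM UNDER COLLINEARITY

Ye (1998, eq. 32) conjectured that $D_X(k)\le D_0(k)$ whenever $n\ge q$.

*Theorem 3.* There are absolute constants $C_1,C_2>0$ such that for every $k\ge2$,

$$C_1k\le\sup_{q>k}\ \sup_{n,X}\ \{D_X(k)-D_0(k)\}\le C_2k\log k. \tag{10}$$

The lower bound holds with $n=q$. The conjecture already fails at $n=q=k+1$.

For comparison, (4) gives an upper bound of $2(k-1)\log\log q+O_k(1)$ for the excess, which is unbounded in $q$.

*Example 2.* Let $n=q=k+1$, let $d_1,\dots,d_q$ be linearly independent unit vectors, and let the columns of $X$ be the dual basis. Omitting column $j$ leaves the hyperplane orthogonal to $d_j$, so

$$D_X(k)=q-E\min_j\langle d_j,Z\rangle^2.$$

Let $d_j\to(\cos(\pi j/q),\sin(\pi j/q),0,\dots,0)$. In polar coordinates,

$$E\min_j\langle d_j,Z\rangle^2\to1-\frac q\pi\sin\frac\pi q\le\frac{\pi^2}{6q^2}. \tag{11}$$

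For $q=3$ this gives $D_X(2)\to2.827$, whereas $D_0(2)=2.807$.

*Remark 1.* The configuration in Example 2 is not mine. Van Handel observed that dependence can reduce the expected minimum absolute value of three normal variables (see Litvak and Tikhomirov 2018). Kunisky (2026) gave the planar configuration and the limit in (11). I add only the passage to subset selection through the dual basis. The linear lower bound in (10) needs a different design.

## 5. DISCUSSION: THE COST OF AN UNRECORDED SEARCH

The upper bounds do not depend on how the model was found. Suppose that the mean lies in the span of $p$ variables that are always fitted. Suppose that an analyst, by any means, adds at most $k$ of $q$ prespecified candidates and fits by least squares. The added sum of squares is then at most $V$ for the candidates adjusted for the $p$ variables. Hence (8) applies to it, and the GDF of the whole analysis are at most $p+D_0(k)+C_2k\log k$. No repetition of the analysis is required.

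The results have limits. They give orders of magnitude, and I have not tried to make the constants small enough for numerical use. Theorems 1 and 2 are sharp for each fixed $k$, but (4) may be better than (8) when $k$ is large relative to $\log q$. I do not know whether the factor $\log k$ in (10) is necessary. Finally, the absence of signal among the candidates matters, because with signal the GDF can be arbitrarily large (Ye 1998, ex. 5; Janson, Fithian, and Hastie 2015).

## APPENDIX: PROOFS

### Proof of Proposition 1

Let $p=\Pr(\chi_1^2>c)$. Then $qp$ and $(1-p)^q$ are bounded above and below by positive constants. Given $\chi^2_1>c$, the excess $\chi^2_1-c$ is stochastically smaller than $\chi^2_2$. If $V>kc+s$, then some $m\le k$ squared effects exceed $c$ by a total of more than $s$. Hence

$$\Pr\nolimits_0(V>kc+s)\le\sum_{m=1}^k(qp)^m\Pr(\chi^2_{2m}>s)\lesssim_ks^{k-1}e^{-s/2}.$$

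For the lower bounds, put $t=kc+s$ with $s\geq1$. For each $S$, consider the event that exactly the squared effects in $S$ exceed $c$ and that their sum exceeds $t$. These events are disjoint. The unit vectors of $\mathbf R^k$ whose squared coordinates all exceed $c/t=(1-s/t)/k$ include a cap of radius $\gtrsim_k\min(1,s/c)$. The length and direction of a normal vector are independent, so

$$\Pr\nolimits_0(V>t)\gtrsim_k\binom qk\Pr(\chi^2_k>t)\min(1,s/c)^{k-1}.$$

This gives both remaining claims.

### Three Lemmas

Write $\gamma$ for the standard normal law, $H$ for entropy, $I$ for mutual information, and KL for Kullback–Leibler divergence. Put $\operatorname{mmse}(U\mid Y)=E\|U-E(U\mid Y)\|^2$. For a finite-valued vector $U$ and an independent $W\sim\gamma$, put $\psi_U(t)=I(U;\sqrt t\,U+W)$. I use three known facts.

1. For any laws $P$ and $Q$, $E_P\phi\le \mathrm{KL}(P\|Q)+\log E_Qe^\phi$.
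2. $\psi_U'(t)=\operatorname{mmse}(U\mid\sqrt t\,U+W)/2$, and this is nonincreasing in $t$ (Guo, Shamai, and Verdú 2005). In particular, $\psi_U(t)\le tE\|U-EU\|^2/2$.
3. A vector $Z$ with law $P$ can be coupled to $W\sim\gamma$ so that $E\|Z-W\|^2\le2\,\mathrm{KL}(P\|\gamma)$ (Talagrand 1996).

In the lemmas $Z$ need not be normal. For a finite-valued $\xi$, define

$$\kappa(\xi)=E\,\mathrm{KL}\{\operatorname{law}(Z\mid\xi)\,\|\,\gamma\}=\mathrm{KL}\{\operatorname{law}(Z)\|\gamma\}+I(\xi;Z).$$

*Lemma 1.*

a. If $\xi$ determines subspaces $\mathcal L_1,\dots,\mathcal L_m$ of dimension at most $d\ge1$, then

$$E\big(\max_l\|P_{\mathcal L_l}Z\|-\sqrt{2\log m}\big)_+^2\lesssim\kappa(\xi)+d.$$

b. If $\xi$ determines unit or zero vectors $v_1,\dots,v_q$, then

$$E\big(\max_j\langle v_j,Z\rangle^2-c\big)_+\lesssim\kappa(\xi)+1.$$

*Proof.* Fix $\xi$, and let $T=(\max_l\|P_{\mathcal L_l}Z\|-\sqrt d-\sqrt{2\log m})_+$. Under $\gamma$, normal concentration gives $\Pr(T>y)\le e^{-y^2/2}$, so $E_\gamma e^{T^2/4}\le2$. Also,

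$$E_\gamma\exp\{(\max_j\langle v_j,Z\rangle^2-c)_+/4\}\le1+\frac{4qe^{-c/2}}{\sqrt{2\pi c}}\le3.$$

Apply Fact 1 conditionally on $\xi$.

*Lemma 2.* Let $U$ be finite-valued and let $W\sim\gamma$ be independent of $U$. Suppose that $\mathrm{KL}\{\operatorname{law}(Z)\|\gamma\}\le\kappa$ and $E\|Z-U-W\|^2\le\delta$. Then

$$E\|U\|^2/4-\psi_U(1/2)\le\kappa+2\delta.$$

*Proof.* Take an independent $W'\sim\gamma$. For $0\le t\le1$, let

$$Y_t=\sqrt t\,(U+W)+\sqrt{1-t}\,W',\qquad Z_t=\sqrt t\,Z+\sqrt{1-t}\,W'.$$

The density of $Y_t$ relative to $\gamma$ is $L_t(y)=E\exp(\sqrt t\langle U,y\rangle-t\|U\|^2/2)$. Its logarithm is convex, with gradient $\sqrt t\,E(U\mid Y_t=y)$. Put

$$K(t)=E\log L_t(Y_t)=tE\|U\|^2/2-\psi_U(t).$$

By Fact 2, $2K'(t)=E\|E(U\mid Y_t)\|^2$. By Fact 1 and data processing, $E\log L_t(Z_t)\le\kappa$. Convexity at $Y_t$ and the Cauchy–Schwarz inequality give

$$K(t)-\kappa\le t\sqrt{2\delta K'(t)}.$$

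If $K(1/2)>\kappa$, then $K'/(K-\kappa)^2\ge1/(2\delta t^2)$ on $[1/2,1]$. Integrating gives $K(1/2)-\kappa\le2\delta$.

*Lemma 3.* Let $F_1,\dots,F_k$ be finite-valued vectors, with $k\geq2$, and let $F_{-i}$ list all but the $i$th. Put

$$U=\sum_iF_i,\quad v=E\|U\|^2,\quad\Lambda=\sum_iI(F_i;F_{-i}),\quad K=v/4-\psi_U(1/2).$$

Then

$$G:=\sum_i\operatorname{mmse}(F_i\mid F_{-i})-v\le Ck^3(\Lambda+K).$$

*Proof.* For vectors $a_1,\dots,a_k$, let $Y_a=\sum_ia_i\otimes F_i+W$, with $W$ independent and standard normal. The information $I(F;Y_a)$ depends on the $a_i$ only through their Gram matrix. By the chain rule,

$$I(F;Y_a)\le\sum_iI(F_i;Y_a,F_{-i})\le\Lambda+\sum_i\psi_{F_i}(\|a_i\|^2). \tag{A.1}$$

Let $Y_i(t)=\sqrt t\,F_i+W_i$ with independent noises, and let $Y(t)$ collect these. Put

$$j(t)=\sum_i\psi_{F_i}(t),\quad m(t)=2j'(t),\quad j_*(t)=I\{F;Y(t)\},\quad R(t)=E\|E\{U\mid Y(t)\}\|^2.$$

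Then $m$ is nonincreasing and $R$ is nondecreasing. Also,

$$0\le j-j_*=\sum_iI(Y_i;Y_1,\dots,Y_{i-1})\le\Lambda. \tag{A.2}$$

Take $a_i=\sqrt{t/2}\,(e_i,\ e_i-\mathbf 1/k,\ k^{-1/2})$, where $e_i$ is the $i$th unit vector of $\mathbf R^k$. The Gram matrix is $tI_k$, so $I(F;Y_a)=j_*(t)$. The observation $Y_a$ has three blocks, the first of which is $Y(t/2)$. By (A.1), the first two blocks carry information at most $\Lambda+j(t-t/(2k))$. The third block is $\sqrt{t/(2k)}\,U$ plus noise. By Fact 2, it adds at most $t\{v-R(t/2)\}/(4k)$. Since $j(t)-j(t-t/(2k))\ge tm(t)/(4k)$, (A.2) yields

$$m(t)\le v-R(t/2)+8k\Lambda/t. \tag{A.3}$$

Next I bound $m(1/4)$ from below. By (A.1) with scalar $a_i=2^{-1/2}$, we have $j(1/2)\ge v/4-K-\Lambda$. Let $\epsilon=1/(32k)$. Applying Fact 2 conditionally on each $F_{-i}$ gives $j(\epsilon)\le\Lambda+\epsilon(v+G)/2$. Bound $m$ by (A.3) on $[\epsilon,1/4]$ and by $m(1/4)$ on $[1/4,1/2]$. Then

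$$v/4-K-\Lambda\le\Lambda+\epsilon G/2+v/8+4k\Lambda\log(8k)+m(1/4)/8.$$

Together with (A.3) at $t=1/4$, this gives

$$R(1/8)\le G/(8k)+Ck^2(\Lambda+K). \tag{A.4}$$

By (A.2), there is a $t\in[1/16,1/8]$ with $(j-j_*)'(t)\le16\Lambda$. For this $t$, put

$$\hat F_i=E\{F_i\mid Y_i(t)\},\qquad\rho_i=E\{F_i\mid Y(t)\}-\hat F_i,\qquad\hat U=\sum_i\hat F_i.$$

Fact 2 gives $\sum_iE\|\rho_i\|^2\le32\Lambda$. Since $\hat U=E\{U\mid Y(t)\}-\sum_i\rho_i$,

$$E\|\hat U\|^2\le2R(1/8)+64k\Lambda.$$

The predictor $\hat F_i-\hat U$ uses only $F_{-i}$ and independent noise. Therefore

$$\operatorname{mmse}(F_i\mid F_{-i})\le E\|F_i-\hat F_i+\hat U\|^2=E\|F_i-\hat F_i\|^2+2E\langle\rho_i,\hat U\rangle+E\|\hat U\|^2.$$

Sum over $i$, and use $m(t)\le v+128k\Lambda$ from (A.3). This gives $G\le4kR(1/8)+Ck^2\Lambda$. By (A.4), $G\le G/2+Ck^3(\Lambda+K)$, which proves the lemma.

### Proof of Theorem 1(a)

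Let $e^{-\lambda}$ be the probability that $kc+s<V\le kc+s+1$. I show that

$$e^{-\lambda}\le k^{Ck}f(1+s)e^{-s/2}. \tag{A.5}$$

The function $f$ is increasing, and $f(ab)\le a^{3k/2}f(b)$ for $a\ge1$. Summing (A.5) over $s,s+1,\dots$ therefore gives (8). Since $f(1+s)\ge1$, we may assume that $\lambda\le s$.

For the rest of this proof, $Z$ has its conditional law given the event just described. Its divergence from $\gamma$ is $\lambda$.

Let $J=(J_1,\dots,J_k)$ list a best subset, with ties broken by a fixed rule. Let $\mathcal S$ be its span and $u=P_{\mathcal S}Z$. Round the coordinates of $u$ in a fixed orthonormal basis of $\mathcal S$ to the nearest integers, and call the result $\bar u$. Then $\|u-\bar u\|^2\le k/4$, and $(J,\bar u)$ is finite-valued. Write $\bar u=\sum_i\beta_ix_{J_i}$, with $\beta$ a function of $(J,\bar u)$. Define

$$\Delta=k\log q-H(J),\qquad\eta=\inf E\|Z-\bar u-W\|^2,$$

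where the infimum is over couplings in which $W\sim\gamma$ is independent of $(J,\bar u)$. Fix such a $W$ with $E\|Z-\bar u-W\|^2\le\eta+1$. The variables $B$ and $\theta$ below are drawn from $(J,\bar u)$ with fresh randomness, so $W$ is independent of $(J,\bar u,B,\theta)$.

For a subspace $\mathcal L$, let $Q_{\mathcal L}=I_n-P_{\mathcal L}$. Let $v_j^{\mathcal L}$ be $Q_{\mathcal L}x_j$ scaled to unit length, or 0 if $x_j\in\mathcal L$.

*Step 1: Bounding the terms of the fit.* For each $i$, consider the tuples in $\{1,\dots,q\}^{k-1}$ whose span is at least as close to $x_{J_i}$ as the span of $J_{-i}$ is. Let $p_i$ be their proportion, and draw $B_i$ uniformly among them, independently over $i$.

If $J$ were uniform on $\{1,\dots,q\}^k$, we would have $\Pr(p_i\le y)\le y$ and hence $Ep_i^{-1/2}\le2$. Fact 1 therefore gives $E\log(1/p_i)\le2\Delta+2$. Comparing $B=(B_1,\dots,B_k)$ with the uniform law,

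$$I(B;J)\le\sum_iE\log(1/p_i)\le2k(\Delta+1).$$

Let $\mathcal A$ be the span of all the columns in $B$. By construction,

$$|\beta_i|\operatorname{dist}(x_{J_i},\mathcal A)\le\operatorname{dist}(\bar u,\operatorname{span}\{x_{J_l}:l\ne i\})\le\|\bar u\|.$$

Let $N_i$ be the integer nearest to $\beta_i\operatorname{dist}(x_{J_i},\mathcal A)$. Put $F_i=N_iv^{\mathcal A}_{J_i}$ and $U=\sum_iF_i$, so that $\|U-Q_{\mathcal A}\bar u\|\le k/2$. Define the numbers

$$h=\sum_iH(N_i\mid J_i,B),\qquad w_0=1+s+\Delta+\eta+h,\qquad w=k^5w_0.$$

For each $i$,

$$I(F_i;F_{-i}\mid B)\le\sum_lH(J_l,N_l\mid B)-H(J,N\mid B)\le\Delta+I(B;J)+h.$$

Thus $\Lambda:=\sum_iI(F_i;F_{-i}\mid B)\lesssim k^2w_0$.

*Step 2: Removing the cancellation.* Independently over $i$, draw $\theta_i$ from the conditional law of $F_{-i}$ given $(B,F_i)$. Put

$$\xi=(B,\theta),\qquad\tilde F_i=E(F_i\mid B,\theta_i),\qquad\mathcal L=\mathcal A+\operatorname{span}(\tilde F_1,\dots,\tilde F_k).$$

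The subspace $\mathcal L$ is determined by $\xi$ and has dimension at most $k^2$. Moreover,

$$I(\xi;Z)\le I(B;J)+\sum_iI(\theta_i;F_i\mid B)=I(B;J)+\Lambda,$$

so $\kappa(\xi)\lesssim k^2w_0$. By Lemma 1(a), $E\|P_{\mathcal L}Z\|^2\lesssim k^2w_0$. Writing $\bar u=Z-W-(Z-\bar u-W)$ gives the same bound for $E\|P_{\mathcal L}\bar u\|^2$. It follows that

$$E\|U-\bar u\|^2+E\|P_{\mathcal L}U\|^2+E\|Z-U-W\|^2\lesssim k^2w_0. \tag{A.6}$$

Apply Lemmas 2 and 3 conditionally on $B$, and average. Since $(B,F_i,\theta_i)$ has the same law as $(B,F_i,F_{-i})$,

$$\sum_iE\|F_i-\tilde F_i\|^2\le E\|U\|^2+Cw. \tag{A.7}$$

Write $v_i=v^{\mathcal L}_{J_i}$ and $g_i=\langle v_i,Z\rangle$. Put $b_i=\langle F_i,v_i\rangle$, so that $Q_{\mathcal L}F_i=b_iv_i$. Then

$$b_i^2\le\|F_i-\tilde F_i\|^2,\qquad\sum_ib_ig_i=\langle U,Z\rangle-\langle P_{\mathcal L}U,P_{\mathcal L}Z\rangle.$$

Also,

$$2\langle U,Z\rangle-\|U\|^2=V-\|u-\bar u\|^2-\|U-\bar u\|^2+2\langle U-\bar u,Z-\bar u\rangle.$$

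In the expectation of the last term, $Z-\bar u$ may be replaced by $Z-\bar u-W$. Since $V>kc$, (A.6) and (A.7) give

$$\sum_iE\{g_i^2-(b_i-g_i)^2\}=\sum_iE(2b_ig_i-b_i^2)\ge kc-Cw.$$

Lemma 1(b) gives $\sum_iE(g_i^2-c)_+\lesssim w$. Consequently,

$$\sum_iE|g_i^2-c|+\sum_iE(b_i-g_i)^2\lesssim w. \tag{A.8}$$

Let $\sigma_i=\pm1$ be the sign of $g_i$. Since $\sum_ib_iv_i=Q_{\mathcal L}U$ and $(|g_i|-\sqrt c)^2\le|g_i^2-c|$, (A.6) and (A.8) imply

$$E\Big\|\bar u-\sqrt c\sum_i\sigma_iv_i\Big\|\lesssim k\sqrt w. \tag{A.9}$$

*Step 3: The entropy of the coefficients.* Fix $i$, and let $\zeta$ be either $J$ or $(J_i,B)$. Draw a copy $(Z',\xi')$ of $(Z,\xi)$ that is conditionally independent of it given $\zeta$. Quantities computed from the copy carry primes. In both cases $J_i'=J_i$.

The information $I(\xi';Z\mid\xi)$ is at most $I(\xi';J)$ in the first case and at most $I(\theta';J_i\mid B)$ in the second. Both are at most $I(\xi;Z)$, so $\kappa(\xi,\xi')\le2\kappa(\xi)$.

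Let $\mathcal M=\mathcal L+\mathcal L'$, $v''=v^{\mathcal M}_{J_i}$, $g''=\langle v'',Z\rangle$, and $\tau=\langle v_i,v''\rangle\in[0,1]$. Since $v_i=\tau v''+P_{\mathcal M}v_i$,

$$\begin{aligned}|g_i|&\le\tau|g''|+\sqrt{2(1-\tau)}\,\|P_{\mathcal M}Z\|\\&\le\tau\sqrt c+(|g''|-\sqrt c)_++(1-\tau)\sqrt c/2+\|P_{\mathcal M}Z\|^2/\sqrt c.\end{aligned}$$

Hence $c(1-\tau)/2\le|g_i^2-c|+(g''^2-c)_++\|P_{\mathcal M}Z\|^2$. By (A.8) and Lemma 1,

$$cE(1-\tau)\lesssim w. \tag{A.10}$$

By symmetry, the same holds for $\tau'=\langle v_i',v''\rangle$.

First take $\zeta=(J_i,B)$. The numbers $y=\tau|b_i|$ and $y'=\tau'|b_i'|$ are $|N_i|$ and $|N_i'|$ times the common factor $\|Q_{\mathcal M}v^{\mathcal A}_{J_i}\|$. By considering whether or not $\max(y,y')\ge\sqrt c/2$, we obtain

$$\big||N_i|-|N_i'|\big|\le\frac{2\max(|N_i|,|N_i'|)}{\sqrt c}\,\big(|y-\sqrt c|+|y'-\sqrt c|\big).$$

Step 1 gives $|N_i|\le\|\bar u\|+1\lesssim w\sqrt c$. By (A.8) and (A.10), $E|y-\sqrt c|\lesssim w$, and likewise for the copy. Thus the left side has mean at most $Cw^2$.

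An integer variable with mean absolute value $a$ has entropy at most $C+\log(1+a)$. So $H(N_i\mid J_i,B)=H(N_i\mid J_i,B,N_i')\le C\log w$, and $h\le Ck\log w$. Substituting in the definition of $w$ gives

$$w\lesssim k^7(1+s+\Delta+\eta). \tag{A.11}$$

Now take $\zeta=J$. Since $\|v_i-v''\|^2\le2(1-\tau)$, (A.10) gives $\sqrt c\,E\|v_i-v_i'\|\lesssim\sqrt w$ for every $i$. Let $\ell$ be the least positive integer with

$$\Big\|\bar u-\sqrt c\sum_i\sigma_iv_i'\Big\|\le\ell\sqrt w.$$

By (A.9), $E\ell\lesssim k$.

Given $(J,\xi',\sigma,\ell)$, the lattice point $\bar u$ lies in a known ball of $\mathcal S$ of radius at most $\ell\sqrt w$, and in a known spherical shell of thickness $1+\sqrt k$. By convexity, the part of any sphere inside a ball has area at most that of the boundary of the ball. Comparing volumes with the unit cubes around the lattice points, there are at most $k^{Ck}(\ell\sqrt w)^{k-1}$ possibilities for $\bar u$. Since $H(\sigma,\ell)\lesssim k$,

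$$H(\bar u\mid J)=H(\bar u\mid J,\xi')\le\frac{k-1}2\log w+Ck\log k. \tag{A.12}$$

*Step 4: The adjusted variables are nearly orthogonal.* Let $\mathcal G$ be the event that all eigenvalues of the Gram matrix of $v_1,\dots,v_k$ are at least $1/2$. I claim that

$$\Pr(\mathcal G^c)\lesssim k^3w/\sqrt c. \tag{A.13}$$

Put $z_i=\sigma_iv_i$. Let $M$ be the largest length of the projection of $Z$ on the span of two of the vectors $v_j^{\mathcal L}$. Define

$$T=\sum_i\big||g_i|-\sqrt c\big|+\sqrt c\,\Big(\Big\|\sum_iz_i\Big\|-\sqrt k\Big)_++(M-\sqrt{2c})_+.$$

Each of the three terms has mean at most $Cw$. For the first, use (A.8). For the second, use (A.9) and $\|\bar u\|\le\sqrt{kc+s+1}+\sqrt k$. For the third, use Lemma 1(a) with $m=q^2$ and $\sqrt{4\log q}\le\sqrt{2c}+1$.

Suppose that $T\le\epsilon\sqrt c$, where $\epsilon=1/(8k^3)$. Then every $z_i$ is a unit vector. For $i\ne l$, the inequality $|g_i|+|g_l|\le\|z_i+z_l\|M$ gives $\|z_i+z_l\|\ge\sqrt2(1-2\epsilon)$, and so $\langle z_i,z_l\rangle\ge-4\epsilon$. Also $\|\sum_iz_i\|\le\sqrt k+\epsilon$, so $\sum_{i\ne l}\langle z_i,z_l\rangle\le2\epsilon k$. Together these give $|\langle z_i,z_l\rangle|\le3\epsilon k^2\le1/(2k)$, which implies $\mathcal G$. Markov's inequality proves (A.13).

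*Step 5: Comparing two bounds on information.* Let $\omega=(J,\bar u,\xi,\sigma)$. Since $\xi$ is independent of $Z$ given $(J,\bar u)$, (A.12) gives

$$\kappa(\omega)\le\lambda+k\log q-\Delta+\frac{k-1}2\log w+Ck\log k. \tag{A.14}$$

Let $\mathcal Y=\operatorname{span}(v_1,\dots,v_k)$ and $\mathcal V=\mathcal S+\mathcal Y$. These are determined by $\omega$, and $\dim\mathcal V\le2k$. Put $r=E\|P_{\mathcal V}Z-u\|^2$.

By the chain rule, $\kappa(\omega)=\kappa_1+\kappa_2$. Here $\kappa_1$ is the mean divergence of $P_{\mathcal V}Z$ given $\omega$, and $\kappa_2$ is that of $Q_{\mathcal V}Z$ given $(\omega,P_{\mathcal V}Z)$, each from the standard normal law on its subspace. Apply Fact 3 conditionally on $(\omega,P_{\mathcal V}Z)$, and add an independent standard normal vector in $\mathcal V$. The resulting coupling is admissible in the definition of $\eta$, so

$$\eta\le2\kappa_2+r+3k. \tag{A.15}$$

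Let $\mathsf h$ be the conditional differential entropy of $P_{\mathcal V}Z$ given $\omega$. Since $E\|P_{\mathcal V}Z\|^2=EV+r$,

$$\kappa_1\ge(kc+s+r)/2-\mathsf h. \tag{A.16}$$

I bound $\mathsf h$ by the sum of the entropies of the coordinates in an orthonormal basis of $\mathcal V$ chosen from $\omega$. A real variable at mean distance $a$ from a constant has entropy at most $\log(2ea)$.

The first basis vector is $\bar u/\|\bar u\|$. We have $V=\|\bar u\|^2+2\langle\bar u,Z-\bar u\rangle+\|u-\bar u\|^2$ and $\|\bar u\|\ge\sqrt{kc}/2$. So this coordinate lies in a known interval of length at most $k/\sqrt c$, and its entropy is at most $\log(k/\sqrt c)$.

If $w<\sqrt c$ and $\mathcal G$ holds, take the next $k-1$ basis vectors in $\mathcal Y\cap\bar u^\perp$. On $\mathcal G$, the vector $P_{\mathcal Y}Z$ is within $\sqrt{2/c}\,\sum_i|g_i^2-c|$ of the point of $\mathcal Y$ whose inner product with each $v_i$ is $\sigma_i\sqrt c$. Each of these coordinates thus has conditional entropy at most

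$$-\log(\sqrt c/w)+\frac8w\sum_iE(|g_i^2-c|\mid\omega).$$

The last term has bounded mean by (A.8). By (A.13), $\Pr(\mathcal G^c)\log(\sqrt c/w)\le C\log k$.

Every other coordinate is within $\|P_{\mathcal V}Z-\bar u\|$ of the corresponding coordinate of $\bar u$. By Jensen's inequality, these contribute at most $Ck\log(k+r)$ in total. Therefore

$$\mathsf h\le-\tfrac12\log c+(k-1)\log\min(1,w/\sqrt c)+Ck\log(k+r). \tag{A.17}$$

Combine (A.14), (A.16), and (A.17), and use $2\log q\le c+\log c$. With $\Theta=\Delta+\kappa_2+r/2\geq0$, we obtain

$$s/2-\lambda\le\log f(w)-\Theta+Ck\log(k+\Theta).$$

By (A.11) and (A.15), $w\lesssim k^8(1+s)(1+\Theta)$. Hence

$$s/2-\lambda\le\log f(1+s)-\Theta+Ck\log(k+\Theta)\le\log f(1+s)+Ck\log k,$$

where the last step maximizes over $\Theta$. This is (A.5).

### Proof of Theorem 1(b)

By Fatou's lemma, it suffices to bound the tail of the right side of (6) from below. At $m\ge\sqrt c$, the density of each $M_i$ is

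$$N\phi(m)\Phi(m)^{N-1}\gtrsim_k\sqrt c\,e^{-(m^2-c)/2}.$$

Write $(M_1,\dots,M_k)=\bar M\mathbf 1+d$, with $d\perp\mathbf 1$. Put $y=k\bar M^2-kc$, so that $\sum_iM_i^2=kc+y+\|d\|^2$.

For $\bar M>0$ and $s/2\le y\le s$, we have $\bar M-\sqrt c\gtrsim_ks/\sqrt c$. All the $M_i$ therefore exceed $\sqrt c$ when $\|d\|\le\epsilon_k\min(1,s/\sqrt c)$, for a small $\epsilon_k>0$. The change of variable from $\sqrt k\,\bar M$ to $y$ contributes a factor of order $c^{-1/2}$. Integrating over $d$ shows that on $[s/2,s]$ the density of $y$ is

$$\gtrsim_k\min(s,\sqrt c)^{k-1}e^{-y/2}.$$

Finally, $\Pr(\chi^2_{k-1}>z)\gtrsim_k(1+z)^{(k-3)/2}e^{-z/2}$ for $z\geq0$. Thus

$$\Pr(\chi^2_{k-1}+y>s)\gtrsim_k\min(s,\sqrt c)^{k-1}e^{-s/2}\int_0^{s/2}(1+z)^{(k-3)/2}\,dz\gtrsim_kf(s)e^{-s/2}.$$

### Proof of Theorem 2

Write $t_\alpha=kc+s$. If $s\le1$, then $\alpha\gtrsim_k1$ by (5), and both sides of (9) are of order 1.

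If $1\le s\le c$, then (5) and $A\ge\log2$ give $A\asymp_ks$. By Theorem 1, the ratio of the worst true level to $\alpha$ is of order

$$f(s)/s^{k-1}=\min(s,c/s)^{(k-1)/2}.$$

The columns in Example 1 are linearly independent, so that design can be placed in $\mathbf R^q$.

If $s\ge c$, then $A\gtrsim_k\log q$ by (5). The ratio is of order 1 by (4) and Proposition 1.

### Proof of Theorem 3

*The upper bound.* Integrating the smaller of 1 and (8) gives $D_X(k)\le kc+Ck\log k$. For $0\le s\le c$,

$$q\Pr(\chi_1^2>c-s)\ge e^{s/2}q\Pr(\chi^2_1>c)\gtrsim e^{s/2}. \tag{A.18}$$

Apply Chebyshev's inequality to the binomial number of orthogonal squared effects above $c-s$. It shows that the $k$th largest is below $c-s$ with probability at most $Ce^{-s/2}$, once $s\ge C\log k$. Hence $D_0(k)\ge kc-Ck\log k$.

*Failure at $q=k+1$.* For independent standard normal variables,

$$E\min_jZ_j^2\ge\int_0^\infty2t\big(1-t\sqrt{2/\pi}\big)_+^q\,dt=\frac{\pi}{(q+1)(q+2)}.$$

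This exceeds the bound in (11) for $q\ge4$. For $q=3$, let $m=\min(|Z_2|,|Z_3|)$. Integration by parts gives

$$E\min_jZ_j^2=1-6E\{m\phi(m)\}=1-(6-2\sqrt3)/\pi>.19,$$

whereas the limit in (11) is $1-3\sqrt3/(2\pi)<.18$. The supremum in (10) is thus positive for every $k\ge2$. It remains to prove a linear bound for large $k$.

*The linear lower bound.* Fix $y\ge1$, to be chosen later. Take $R$ blocks of $N$ columns $a_r+\epsilon e_{rj}$ and one spare block of $N$ columns $e_{0j}$, where all the $a_r$ and $e_{rj}$ are orthonormal. These $q=(R+1)N$ columns are linearly independent. Define $t$ by $N\Pr(\chi^2_1>t)=y$. I let $\epsilon\to0$ and then $N\to\infty$, with $k$ and $R$ fixed. In this limit,

$$D_0(k)-kt\le qE(\chi_1^2-t)_+\to2y(R+1). \tag{A.19}$$

As $\epsilon\to0$, any $2m\geq2$ columns of block $r$ give the sum of squares

$$\langle a_r,Z\rangle^2+\sum z_j^2-\Big(\sum z_j\Big)^2\Big/(2m),\qquad z_j=\langle e_{rj},Z\rangle.$$

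Choose the $m$ largest and the $m$ smallest $z_j$. Their values of $z_j^2-t$ converge jointly to $2\log\{y/(2\Gamma_i)\}$ and $2\log\{y/(2\Gamma_i')\}$, for $i\le m$, where $\Gamma_i$ and $\Gamma'_i$ are the arrival times of two independent unit Poisson processes (Leadbetter, Lindgren, and Rootzén 1983). In particular, $\sum z_j\to0$ in probability.

Put $T_i=2\sqrt{\Gamma_i\Gamma_i'}$ and $m=\#\{i:T_i<y\}$. Beyond $2mt$, the block then contributes

$$\Xi=\chi_1^2\,1\{m\ge1\}+4\sum_i\{\log(y/T_i)\}_+,$$

where the chi-squared variable is independent of the $T_i$. Both $m$ and $\Xi$ have finite variance.

Let $I_\nu$ and $K_\nu$ be the modified Bessel functions. The density of $T_i$ is $z(z/2)^{2i-2}K_0(z)/\{(i-1)!\}^2$, and these densities sum to $zI_0(z)K_0(z)$. The identities

$$(zK_1)'=-zK_0,\qquad\{z^2(I_0K_0+I_1K_1)\}'=2zI_0K_0,\qquad(zI_1K_0)'=z(I_0K_0-I_1K_1)$$

give, with all functions evaluated at $y$,

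$$E\Xi=1-yK_1+2y^2(I_0K_0+I_1K_1)-2yI_1K_0=2y+\frac1{4y}+O(y^{-2}).$$

The last equality uses the expansions in Abramowitz and Stegun (1964, sec. 9.7). Fix $y$ so large that $E\Xi>2y$.

Now take $R=\lfloor(k-k^{2/3})/(2Em)\rfloor$. By Chebyshev's inequality, the blocks call for more than $k$ columns with probability $O(k^{-1/3})$. In that event, take all $k$ columns from the spare block. By the Cauchy–Schwarz inequality, this forfeits $O(k^{5/6})$ of the expected total of the $\Xi$'s. Otherwise, fill the remaining places from the spare block.

The expected number of spare columns used is $O(k^{2/3})$. In the limit, the $i$th best of them contributes on average $2\log y-2E\log\Gamma_i\ge-2\log k$ beyond $t$, and the spare block is independent of the others.

The variable $V-kt$ is at least the maximum over the finitely many allocations of columns to blocks. That maximum converges in distribution. Its negative part is uniformly integrable, by the argument following (A.18) applied to the spare block. Fatou's lemma and (A.19) give

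$$\sup_{q,X}\{D_X(k)-D_0(k)\}\ge R(E\Xi-2y)-o(k).$$

Since $R$ is of order $k$, the proof is complete.
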